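# A SHORT PROOF OF THE CHARACTERIZATION OF CONVEX SUBDIFFERENTIALS ON BANACH SPACES

Claude

*Autonomous unpublished manuscript*

Rockafellar's theorem identifies the subdifferentials of the lower semi-continuous proper convex functions on a real Banach space with the maximal cyclically monotone relations, and asserts that such a function is fixed by its subdifferential except for a constant. A short proof is given here. When $f$ is bounded below, one telescoping sum expresses $f(z)-\inf f$ through distances from $z$ to points where $f$ has subgradients. The formula holds at every $z$, including those where $f$ is infinite, and the general case follows by subtracting a linear functional. Maximal monotonicity comes from the same lemma in a few lines. The only result of functional analysis taken for granted is the Hahn–Banach separation theorem.

Throughout, $E$ is a real Banach space and $E^*$ is its dual. A function $g:E\to(-\infty,+\infty]$ is *proper* if it is finite somewhere. The *subdifferential* $\partial g$ of a proper function, convex or not, is the set of pairs $(x,x^*)\in E\times E^*$ for which

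$$g(y)\ge g(x)+\langle y-x,x^*\rangle\quad\text{for all }y\in E. \tag{1.1}$$

This inequality forces $g(x)$ to be finite. A relation $\rho\subseteq E\times E^*$ is *cyclically monotone* if

$$\langle x_1-x_0,x_0^*\rangle+\dots+\langle x_n-x_{n-1},x_{n-1}^*\rangle+\langle x_0-x_n,x_n^*\rangle\le0 \tag{1.2}$$

for every finite list of pairs $(x_i,x_i^*)\in\rho$. It is *monotone* if this holds for $n=1$. Maximality always refers to inclusion, and l.s.c. stands for lower semi-continuous.

The characterization to be proved is Theorem 3 of Rockafellar [12]. Its substance is the following statement, which extends work of Moreau [11] in Hilbert space.

**THEOREM** (Rockafellar [12], [13]). *If $f$ and $g$ are l.s.c. proper convex functions on $E$ and $\partial f\subseteq\partial g$, then $g=f+\mathrm{const}$.*

The argument in [12] was incomplete. Rockafellar replaced it in [13] by one using conjugate functions and the bidual, and many proofs have followed.

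One family works along line segments; see Taylor [15], Borwein [1], Thibault and Zagrodny [16], and Lassonde [9]. A segment may contain no point of subdifferentiability, so this method needs a theorem relating the behavior of $f$ on the segment to nearby subgradients. It then integrates in one variable, and finally deals with the remaining points of the two effective domains. Other proofs were given by Ivanov and Zlateva [4], by Kocourek [7], by Zlateva [17] using infimal regularization, and by Konstantinov and Zlateva [8] using an $\varepsilon$-subgradient algorithm. The recent proof of Ivanov and Zlateva [6] combines maximal monotonicity, the formula for the slope as the least norm of a subgradient, and a comparison theorem for slopes on complete metric spaces.

The idea here is to keep a point $z$ fixed and subdivide the range $0\le t<\infty$ of the parameter in

$$G(t)=\inf_{y\in E}\,\{g(y)+t\|y-z\|\}. \tag{1.3}$$

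For a l.s.c. proper $g$ that is bounded below, $G$ rises from $\inf g$ to $g(z)$. Its rate of increase is the distance from $z$ to a minimizer, when there is one. This is the familiar envelope principle (see Milgrom and Segal [10]). The useful observation is that, if $\partial f\subseteq\partial g$, suitable approximate minimizers for $f$ serve for $g$ as well. The two functions therefore rise by the same amount.

The only preparation is a lemma combining Ekeland's principle [3] with separation. It plays the part usually given to the Brøndsted–Rockafellar lemma [2], and it is proved in full. Beyond it, the argument consists of summing two inequalities. It uses no conjugates, directional derivatives, $\varepsilon$-subdifferentials, mean value theorem or density theorem. Nor does it assume maximal monotonicity, or the continuous or one-dimensional case of the theorem.

Rockafellar's embedding construction is recalled in §2. The lemma and the summation occupy §3, the characterization is deduced in §4, and maximal monotonicity in §5. The contribution claimed is the proof of Theorem 2, which I have not seen elsewhere. The full texts of [4], [7], [8] and [17] were not available to me for a detailed comparison.

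## 2. Embedding in a subdifferential

The following result and its proof are Rockafellar's [12]. They are included to keep the account complete.

**THEOREM 1.** *A relation $\rho\subseteq E\times E^*$ is cyclically monotone if and only if $\rho\subseteq\partial f$ for some l.s.c. proper convex function $f$ on $E$.*

*Proof.* If $\rho\subseteq\partial f$, adding the subgradient inequalities around a cycle gives (1.2).

Conversely, let $\rho$ be cyclically monotone. If it is empty, take $f=0$. Otherwise fix $(x_0,x_0^*)\in\rho$ and put

$$f(y)=\sup\,\{\langle x_1-x_0,x_0^*\rangle+\dots+\langle x_n-x_{n-1},x_{n-1}^*\rangle+\langle y-x_n,x_n^*\rangle\},$$

the supremum running over all finite lists in $\rho$ that begin with $(x_0,x_0^*)$. As a supremum of continuous affine functions, $f$ is convex, l.s.c. and nowhere $-\infty$. It is proper because $f(x_0)\le0$ by (1.2). Given $(x,x^*)\in\rho$, append this pair to each list and take the supremum. The result is $f(y)\ge f(x)+\langle y-x,x^*\rangle$ for all $y$. ∎

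## 3. Subgradients and a sum of distances

Two standard forms of the Hahn–Banach theorem will be used.

**(A)** *A l.s.c. proper convex function $f$ majorizes some continuous affine function.*

**(B)** *If $f$ is proper convex, $k$ is finite, continuous and concave, and $f\ge k$, then $f\ge a\ge k$ for some continuous affine function $a$.*

For (A), strictly separate the closed epigraph of $f$ from a point $(u,f(u)-1)$ with $f(u)$ finite. The hyperplane is not vertical, since it strictly separates that point from $(u,f(u))$. For (B), separate the epigraph from the open convex set $\{(y,r):r<k(y)\}$. The hyperplane is not vertical, since this set projects onto $E$.

The first half of the next proof is the usual nested-set proof of Ekeland's principle. It is the only place where completeness enters.

**LEMMA.** *Let $f$ be a l.s.c. proper convex function on the Banach space $E$. Let $\varphi$ be a finite continuous convex function on $E$ such that $f+\varphi$ is bounded below, and let $\varepsilon>0$. Then some pair $(x,x^*)\in\partial f$ satisfies*

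$$\langle y-x,x^*\rangle\ge\varphi(x)-\varphi(y)-\varepsilon\|y-x\|\quad\text{for all }y\in E. \tag{3.1}$$

*Proof.* Put $h=f+\varphi$. When $h(u)$ is finite, let

$$S(u)=\{y: h(y)+\varepsilon\|y-u\|\le h(u)\}.$$

This set is closed and contains $u$, and $v\in S(u)$ implies $S(v)\subseteq S(u)$. Start from any $u_0$ with $h(u_0)$ finite, and choose $u_n\in S(u_{n-1})$ with $h(u_n)<\inf_{S(u_{n-1})}h+1/n$. Every $y\in S(u_n)$ then satisfies

$$\varepsilon\|y-u_n\|\le h(u_n)-h(y)<1/n.$$

By completeness, the nested sets $S(u_n)$ have exactly one common point $x$. All of them contain $S(x)$, so $S(x)=\{x\}$. Hence

$$f(y)\ge f(x)+\varphi(x)-\varphi(y)-\varepsilon\|y-x\|\quad\text{for all }y.$$

By (B), a continuous affine function of $y$ lies between the two sides. Both sides equal $f(x)$ at $y=x$, so this function has the form $f(x)+\langle y-x,x^*\rangle$. The two resulting inequalities are $(x,x^*)\in\partial f$ and (3.1). ∎

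**THEOREM 2.** *Let $f$ be a l.s.c. proper convex function on the Banach space $E$ that is bounded below. Let $g$ be any l.s.c. proper function on $E$ with $\partial f\subseteq\partial g$. Then $g$ is bounded below, and*

$$g-\inf g=f-\inf f.$$

*Proof.* Fix $z\in E$. For each $\delta\in(0,1)$ and $n=1,2,\dots$, apply the Lemma to $f$ with

$$\varepsilon=\delta^2/2,\qquad \varphi(y)=(n\delta-\varepsilon)\|y-z\|.$$

Call the resulting pair $(x_n,x_n^*)$, and put $r_n=r_n(\delta)=\|x_n-z\|$. These choices do not involve $g$.

Since $(x_n,x_n^*)\in\partial g$ and $\|y-x_n\|\le\|y-z\|+r_n$, inequality (3.1) gives

$$g(y)-g(x_n)\ge\langle y-x_n,x_n^*\rangle\ge(n\delta-\delta^2)r_n-n\delta\|y-z\| \tag{3.2}$$

for all $y$. Define $G:[0,\infty)\to[-\infty,\infty)$ by (1.3). Then

$$G(n\delta)\ge g(x_n)+(n\delta-\delta^2)r_n,\qquad G(n\delta\pm\delta)\le g(x_n)+(n\delta\pm\delta)r_n.$$

The first inequality comes from (3.2), and shows that $G(n\delta)$ is finite. The second comes from taking $y=x_n$ in (1.3). Subtracting, we obtain

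$$\frac{G(n\delta+\delta)-G(n\delta)}{1+\delta}\le\delta r_n\le\frac{G(n\delta)-G(n\delta-\delta)}{1-\delta}. \tag{3.3}$$

Now $G(t)\to g(z)$ as $t\to\infty$. Indeed, $G(t)\le g(z)$ for every $t$. On the other hand, given a real $\alpha<g(z)$, lower semi-continuity gives $g>\alpha$ on a ball of some radius $\eta>0$ about $z$. Thus, for large $t$,

$$G(t)\ge\min\{\alpha,\ G(\delta)+(t-\delta)\eta\}=\alpha.$$

Summing (3.3) over $n\ge1$ therefore yields

$$\frac{g(z)-G(\delta)}{1+\delta}\le\delta\sum_{n=1}^\infty r_n\le\frac{g(z)-G(0)}{1-\delta}.$$

All three terms are well defined in $[0,+\infty]$, even if $g(z)=+\infty$ or $G(0)=-\infty$. As $\delta\downarrow0$, we have $G(\delta)\downarrow G(0)=\inf g$, by interchanging two infima. Consequently

$$g(z)-\inf g=\lim_{\delta\downarrow0}\ \delta\sum_{n=1}^\infty r_n(\delta). \tag{3.4}$$

The right side does not depend on $g$, and $f$ itself is an admissible choice of $g$. So $g(z)-\inf g=f(z)-\inf f$ for every $z$. Taking $z$ with $f(z)$ finite shows that $\inf g$ is finite. ∎

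**REMARK.** The second inequality in (3.2) implies

$$\|x_n^*\|\le n\delta,\qquad\langle z-x_n,x_n^*\rangle\ge(n\delta-\delta^2)\|z-x_n\|.$$

Thus the norms of the subgradients are bounded in advance. Such control is what is missing in the step leading to (4.7) of [12], where the functionals change as $\varepsilon$ decreases. The device of controlling a subgradient by adding a multiple of $\|\cdot-z\|$ appears in Simons' proof of maximal monotonicity [14]. Here it is applied at all the levels $n\delta$, and the distances are added.

## 4. Characterization and uniqueness

The main theorem of [12] now follows in its full generality.

**THEOREM 3.** *Let $E$ be a real Banach space. A relation $\rho\subseteq E\times E^*$ is the subdifferential of a l.s.c. proper convex function on $E$ if and only if it is maximal cyclically monotone. Two such functions have the same subdifferential if and only if they differ by a real constant.*

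*Proof.* Let $f$ and $g$ be l.s.c. proper convex functions. By (A), there is a $p\in E^*$ such that $f-p$ is bounded below. Subtracting $p$ from a function subtracts $p$ from each of its subgradients. Theorem 2, applied to $f-p$ and $g-p$, therefore shows that

$$\partial f\subseteq\partial g\quad\Longrightarrow\quad g=f+\mathrm{const}. \tag{4.1}$$

Since adding a constant does not change the subdifferential, this proves the last assertion.

Suppose $\rho$ is maximal cyclically monotone. Theorem 1 gives a l.s.c. proper convex $f$ with $\rho\subseteq\partial f$, and also shows that $\partial f$ is cyclically monotone. Hence $\rho=\partial f$.

Conversely, let $f$ be l.s.c. proper convex, so that $\partial f$ is cyclically monotone. If $\rho\supseteq\partial f$ is cyclically monotone, Theorem 1 gives a l.s.c. proper convex $g$ with $\partial f\subseteq\rho\subseteq\partial g$. By (4.1), $\partial g=\partial f$, and so $\rho=\partial f$. ∎

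## 5. Maximal monotonicity

The other Banach space theorem of [12] needs only the Lemma and (A). The proof below is a variant of that of Ivanov and Zlateva [5], who perturb $f$ by a small multiple of $\|y\|^2$. Adding a multiple of $\|y\|$ as well forces the point supplied by the Lemma to be exactly the origin, so no minimizing sequence is required.

**THEOREM 4.** *The subdifferential of a l.s.c. proper convex function $f$ on a real Banach space is maximal monotone.*

*Proof.* The relation $\partial f$ is monotone by Theorem 1. Let $(z,z^*)$ satisfy $\langle x-z,x^*-z^*\rangle\ge0$ for all $(x,x^*)\in\partial f$. The claim is that $(z,z^*)\in\partial f$. Passing to the function $y\mapsto f(z+y)-\langle y,z^*\rangle$ reduces this to the case $z=0$, $z^*=0$.

Given $\varepsilon>0$, put $\varphi(y)=\varepsilon(\|y\|+\|y\|^2)$. Then $f+\varphi$ is bounded below by (A), and the Lemma supplies a pair $(x,x^*)\in\partial f$. The hypothesis and (3.1) at $y=0$ give

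$$0\ge-\langle x,x^*\rangle\ge\varepsilon\|x\|^2.$$

So $x=0$. In particular $f(0)$ is finite, and (3.1) now gives

$$f(y)-f(0)\ge\langle y,x^*\rangle\ge-\varepsilon\,(2\|y\|+\|y\|^2)\quad\text{for all }y.$$

Letting $\varepsilon\downarrow0$ shows that $(0,0)\in\partial f$. ∎

## REFERENCES

1. J. M. Borwein, *A note on ε-subgradients and maximal monotonicity*, Pacific J. Math. **103** (1982), 307–314.
2. A. Brøndsted and R. T. Rockafellar, *On the subdifferentiability of convex functions*, Proc. Amer. Math. Soc. **16** (1965), 605–611.
3. I. Ekeland, *On the variational principle*, J. Math. Anal. Appl. **47** (1974), 324–353.
4. M. Ivanov and N. Zlateva, *A new proof of the integrability of the subdifferential of a convex function on a Banach space*, Proc. Amer. Math. Soc. **136** (2008), 1787–1793.
5. ———, *Maximal monotonicity of the subdifferential of a convex function: a direct proof*, J. Convex Anal. **24** (2017), 1307–1311.
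6. ———, *Slopes and Moreau–Rockafellar theorem*, arXiv:2309.03505.
7. P. Kocourek, *An elementary new proof of the determination of a convex function by its subdifferential*, Optimization **59** (2010), 1231–1233.
8. M. Konstantinov and N. Zlateva, *Epsilon subdifferential method and integrability*, J. Convex Anal. **29** (2022), 571–582.
9. M. Lassonde, *Upper semismooth functions and the subdifferential determination property*, arXiv:1703.03069.
10. P. Milgrom and I. Segal, *Envelope theorems for arbitrary choice sets*, Econometrica **70** (2002), 583–601.
11. J.-J. Moreau, *Proximité et dualité dans un espace hilbertien*, Bull. Soc. Math. France **93** (1965), 273–299.
12. R. T. Rockafellar, *Characterization of the subdifferentials of convex functions*, Pacific J. Math. **17** (1966), 497–510.
13. ———, *On the maximal monotonicity of subdifferential mappings*, Pacific J. Math. **33** (1970), 209–216.
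14. S. Simons, *The least slope of a convex function and the maximal monotonicity of its subdifferential*, J. Optim. Theory Appl. **71** (1991), 127–136.
15. P. D. Taylor, *Subgradients of a convex function obtained from a directional derivative*, Pacific J. Math. **44** (1973), 739–747.
16. L. Thibault and D. Zagrodny, *Integration of subdifferentials of lower semicontinuous functions on Banach spaces*, J. Math. Anal. Appl. **189** (1995), 33–58.
17. N. Zlateva, *Integrability through infimal regularization*, C. R. Acad. Bulgare Sci. **68** (2015), 551–560.
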